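\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}

\title[A sharp limit to eigenvalue block averaging]{A sharp limit to eigenvalue
block averaging in large covariance structure models\\ with bounded kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the smallest worst-case Type I error that eigenvalue block averaging
can reach with a bounded number of blocks. We study the normal-theory fit statistic
in scale-invariant covariance structure models with $p$ variables and $o(p^2)$
parameters, letting first the sample size and then $p$ tend to infinity. Every linear
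combination of the variables is assumed to have kurtosis at most $K$, where $K>3$.
We construct distributions at which every test of nominal level $\alpha<1/2$ with a
fixed number of blocks has limiting Type I error $1-\Phi(z_\alpha\sqrt{2/(K-1)})$,
however the blocks are selected from the data. This bound is sharp. When
$K\ge1+2z_\alpha^2$ it equals the worst case of the Satorra-Bentler test, so that
further blocks bring no worst-case gain. For smaller $K$ it is approached as the
number of blocks increases. The upper bounds rest on an inequality, valid for every
$p$, by which kurtosis limits the dispersion of the eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

When a structural equation model (SEM) with $d$ degrees of freedom is correct, its
normal-theory fit statistic $T_n$, computed from $n$ observations, satisfies
\begin{equation}\label{limit}
T_n\xrightarrow[n\to\infty]{D}Q(\lambda)=\sum_{j=1}^d\lambda_jZ_j^2 .
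\end{equation}
Here the $Z_j$ are independent standard normal variables, and
$\lambda_1\ge\dots\ge\lambda_d$ are unknown eigenvalues that depend on the fourth
moments of the data. \citet{GF16} proposed to compute p-values from \eqref{limit}
after sorting the estimated eigenvalues into blocks and replacing each by its block
mean. One block gives the test of \citet{SB94}, abbreviated SB. With $d$ blocks one
gets the full eigenvalue approximation, which is consistent but can be unstable.
A few blocks, possibly chosen by a bootstrap selector, are meant to remove much of
the bias of SB while keeping its stability.

This paper asks how much of the bias can be guaranteed to disappear. A guarantee
should refer to a stated degree of non-normality, and we measure this by kurtosis.
Suppose that no linear combination of the observed variables has kurtosis above $K$,
the normal value being $3$. Write $\Phib=1-\Phi$ for the standard normal tail, let
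$\Phib(z_\alpha)=\alpha<1/2$, and put
\begin{equation}\label{alphaK}
\alpha_K=\Phib\left(z_\alpha\sqrt{\frac{2}{K-1}}\right).
\end{equation}
We consider scale-invariant models with $p$ variables and $o(p^2)$ parameters, and
let $n\to\infty$ and then $p\to\infty$.

We show that for $K>3$ no procedure with a bounded number of blocks has a
worst-case Type I error below $\alpha_K$, and that $\alpha_K$ cannot be replaced by
a larger number. If moreover $K\ge1+2z_\alpha^2$, the worst case of SB is exactly
$\alpha_K$. At the $5\%$ level with $K=10$, for example, SB rejects a true model at
a rate of at most $21.9\%$ in the limit. There are distributions at which the
split-half test, a test with a hundred optimally placed blocks, and every selector
among such tests all reject at this same rate.

The difficulty is that the eigenvalues cannot be prescribed freely, since they must
come from the fourth moments of a distribution that obeys the kurtosis bound. We
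find the limit that this places on their dispersion. We then construct distributions
that reach the limit while concealing the dispersion from every block mean.

Section \ref{sec:review} gives the setting and reviews earlier work. Section
\ref{sec:disp} bounds the dispersion of the eigenvalues. The lower bound is
presented in Section \ref{sec:lower} and the matching upper bounds in Section
\ref{sec:upper}. The last section discusses the scope of the results. The longer
proofs are collected in the appendices.

\section{Fit statistics and block averaging}\label{sec:review}

Let $X$ be a vector of $p\ge2$ observed variables with distribution $P$, finite
fourth moments and positive definite covariance matrix $\Sigma^\circ$. The model
$\Sigma(\theta)$ has $q$ parameters, is correct at $\theta^\circ$, and has a Jacobian
of rank $q$ there, so that $d=p(p+1)/2-q$. We observe $n$ independent copies of $X$,
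and $T_n$ is the normal-theory likelihood ratio statistic. We assume the usual
regularity conditions for \eqref{limit} \citep{Sh83,Sa89}, and that $\hat\lambda$ is
a non-negative, decreasingly ordered, consistent estimator of $\lambda$.

The following description of $\lambda$ is convenient. Let
$Y=(\Sigma^\circ)^{-1/2}(X-\E X)$. Let $\Sym_p$ be the symmetric $p\times p$ matrices
with inner product $\langle M,M^*\rangle=\tr(MM^*)$. The \emph{residual space}
$\mathcal R\subset\Sym_p$ is the orthogonal complement of the $q$ matrices
$(\Sigma^\circ)^{-1/2}(\partial\Sigma/\partial\theta_i)(\Sigma^\circ)^{-1/2}$, and
$\Pi$ is the projection onto it. With $S_Y$ the sample covariance matrix of $Y$, the
standard expansion reads $T_n=\frac n2\|\Pi(S_Y-I)\|^2+o_P(1)$. Define the symmetric
operator $\Lambda$ on $\Sym_p$ by
\begin{equation}\label{Lambda}
\langle M,\Lambda M\rangle=\tfrac12\Var(Y'MY).
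\end{equation}
Then $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Pi\Lambda\Pi$ on
$\mathcal R$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the
Frobenius norm for matrices and operators.

We call the model \emph{scale-invariant} if $\Sigma^\circ$ is a linear combination
of the derivatives $\partial\Sigma/\partial\theta_i$ at $\theta^\circ$. Equivalently,
all matrices in $\mathcal R$ have trace zero. This is the local form of the familiar
requirement that positive multiples of a model-implied covariance matrix also belong
to the model. Our limit results concern any sequence of models satisfying the
following condition.
\begin{itemize}
\item[(M)] The models are scale-invariant, $p\to\infty$, and $q/p^2\to0$.
\end{itemize}
Ordinary factor models with a fixed number of factors have $q=O(p)$ and satisfy (M).
Under (M) we have $d\sim p^2/2$.

We use the maximal kurtosis of a projection, as in \citet{MA73}, and the
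multivariate kurtosis of \citet{Ma70}:
\[
K(P)=\max_{\|u\|=1}\E(u'Y)^4,\qquad \beta=\E\|Y\|^4 .
\]
Let $\mathcal P_p(K)$ consist of the distributions with covariance matrix
$\Sigma^\circ$, with $K(P)\le K$ and with $\lambda_d>0$.

Fix $0<\alpha<1/2$, and let $c_\alpha(\lambda)$ be the upper $\alpha$ quantile of
$Q(\lambda)$. Each partition of $\{1,\dots,d\}$ defines a matrix that replaces the
coordinates of a vector by their block means. Let $\mathcal A_k$ be the convex hull
of the matrices arising from partitions with at most $k$ blocks. A \emph{$k$-block
procedure} $\varphi$ rejects the model when
\[
T_n>c_\alpha(A_n\hat\lambda),
\]
where $A_n\in\mathcal A_k$ may depend in any measurable way on the data and on
auxiliary randomness. This covers the approximations of \citet{GF16} with at most
$k$ blocks and their bootstrap selector applied to such candidates. It also covers
the penalized block averages of \citet{FMG25}, which shrink the block means towards
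the overall mean. The asymptotic Type I error is
\[
R(\varphi,P)=\limsup_{n\to\infty}P(\varphi\text{ rejects}).
\]

For elliptical data and scale-invariant models the eigenvalues are all equal
\citep{Br84}, and SB is then asymptotically exact. \citet{YB10} related the error of
SB to the dispersion of the eigenvalues. \citet{FG18} studied block averaging both
asymptotically and by simulation, and \citet{FMG25} evaluated its penalized version
by simulation. Extremal tail probabilities of $Q(\lambda)$ have been studied under
constraints placed directly on $\lambda$, with the mean fixed by \citet{SzB03} and
with the variance fixed by \citet{Ha24}. We know of no earlier determination of the
worst case of SB, or of block averaging, under a bound on the kurtosis of the data.

We will often use the Berry-Esseen theorem in the following form. There is an
absolute constant $C_0$ such that, for all non-negative $\lambda\ne0$,
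\begin{equation}\label{BE}
\sup_t\Bigl|P\Bigl(Q(\lambda)>\sum_j\lambda_j+t\sqrt2\,\|\lambda\|\Bigr)-\Phib(t)\Bigr|
\le C_0\frac{\max_j\lambda_j}{\|\lambda\|}.
\end{equation}

\section{A bound on the dispersion of the eigenvalues}\label{sec:disp}

Let $\nu=(\sum_j\lambda_j)^2/\sum_j\lambda_j^2$ be the Satterthwaite degrees of
freedom. We always have $\nu\le d$, and $d/\nu$ is the factor by which SB understates
the variance of $Q(\lambda)$. For arbitrary weights this factor can be as large as
$d$. The next result shows that bounded kurtosis keeps it bounded under (M). Its
proof starts from the identity that underlies the bounds of \citet{We74}.

\begin{theorem}\label{thm:disp}
In every scale-invariant model, and for every $P$ with $\lambda\ne0$,
\begin{equation}\label{nu}
\nu\ \ge\ \frac{(p-1)^2}{K(P)\,p^2/\beta-1}-q+1\ \ge\ \frac{(p-1)^2}{K(P)-1}-q+1 .
\end{equation}
\end{theorem}

\begin{proof}
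Consider the operator $\mathcal G(M)=\E[(Y'MY)YY']$ on $\Sym_p$. If $\tilde Y$ is an
independent copy of $Y$, then
\[
\tr\mathcal G=\beta,\qquad
\|\mathcal G\|^2=\E(\tilde Y'Y)^4\le K(P)\,\E\|\tilde Y\|^4=K(P)\beta,
\]
where we conditioned on $\tilde Y$. Split $\Sym_p$ orthogonally into the span of $I$,
the space $\mathcal R$, and a remaining space of dimension $q-1$. The first diagonal
block of $\mathcal G$ is the number $\beta/p$. The second has eigenvalues
$2\lambda_j$, because $\E Y'MY=\tr M=0$ on $\mathcal R$. Call the third
$\mathcal G_3$. By the Cauchy-Schwarz inequality,
\begin{align*}
\beta-\beta/p=2\sum_j\lambda_j+\tr\mathcal G_3
&\le\sqrt\nu\,\|2\lambda\|+\sqrt{q-1}\,\|\mathcal G_3\|\\
&\le\sqrt{\nu+q-1}\,\sqrt{K(P)\beta-\beta^2/p^2}.
\end{align*}
Squaring gives the first inequality. The second follows from
$\beta\ge(\E\|Y\|^2)^2=p^2$.
\end{proof}

For elliptical data $K(P)=3\beta/\{p(p+2)\}$, and the first bound in \eqref{nu}
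equals $d$. The classical equality of the eigenvalues is thus a special case. Under
(M), Theorem \ref{thm:disp} gives
\begin{equation}\label{rho}
\frac d\nu\le\frac{K-1}2+o(1)\qquad\text{uniformly over }\mathcal P_p(K).
\end{equation}
In large models, therefore, SB needs no elliptical symmetry. It is enough that no
projection is leptokurtic.

\begin{corollary}
Under {\rm(M)}, $\sup_{P\in\mathcal P_p(3)}|R(\mathrm{SB},P)-\alpha|\to0$.
\end{corollary}

\begin{proof}
Rescale $\lambda$ to have mean one, and let $\one=(1,\dots,1)'$. Then
$R(\mathrm{SB},P)=P\{Q(\lambda)>c_\alpha(\one)\}$. The variable
$\{Q(\lambda)-Q(\one)\}/\sqrt{2d}$ has mean zero and variance $d/\nu-1$, which tends
to zero by \eqref{rho}. Now apply \eqref{BE} to $Q(\one)$.
\end{proof}

\section{A lower bound for block procedures}\label{sec:lower}

We next exhibit distributions that attain \eqref{rho} in the limit, although no
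single block of eigenvalues accounts for a noticeable part of the dispersion.

\begin{proposition}\label{prop}
Suppose {\rm(M)} holds and $K>3$. There are distributions $P_p\in\mathcal P_p(K)$ and
numbers $\varepsilon_p\to0$ such that the eigenvalues under $P_p$ satisfy
\begin{align}
\sum_{j=1}^d(\lambda_j-1)^2&\ge\Bigl(\frac{K-3}2-\varepsilon_p\Bigr)d,\label{large}\\
\Bigl|\sum_{j\in B}(\lambda_j-1)\Bigr|&\le\varepsilon_p\sqrt{d\,|B|}
\qquad\text{for all }B\subset\{1,\dots,d\}.\label{hidden}
\end{align}
\end{proposition}

\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

The construction starts from the Kronecker product of $N$ independent normal
vectors. Its eigenvalues live on $N$ widely separated scales, and when $N$ is large
each scale carries only a small share of the sum of squares. A block mean can detect
essentially one scale. The kurtosis of the product is $3^N$, which is far too large,
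so we mix about $3^N/(K-3)$ randomly rotated copies. Directions of high kurtosis for
different copies are then almost orthogonal. As a result the excess kurtosis and the
dispersion are reduced by the same factor, and the mixture remains extremal for
\eqref{rho}.

\begin{theorem}\label{thm:lower}
Suppose {\rm(M)} holds and $K>3$, and let $P_p$ be as in Proposition \ref{prop}. For
every fixed $k\ge1$ and $0<\alpha<1/2$,
\[
\sup_\varphi|R(\varphi,P_p)-\alpha_K|\longrightarrow0\qquad\text{as }p\to\infty,
\]
where the supremum is over all $k$-block procedures. The same holds if $R$ is
defined with a lower limit in $n$.
\end{theorem}

\begin{proof}
Let $c^-$ and $c^+$ be the minimum and maximum of $c_\alpha(A\lambda)$ over the
compact set $\mathcal A_k$. Both are continuous in $\lambda$. By \eqref{limit} and
the consistency of $\hat\lambda$, every limit point in $n$ of the rejection
probability lies between $P\{Q(\lambda)>c^+\}$ and $P\{Q(\lambda)>c^-\}$.

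Taking $B$ in \eqref{hidden} to be the whole index set, and then a singleton, gives
$\sum_j\lambda_j/d\to1$ and $\lambda_1=o(\sqrt d)$. Hence \eqref{large} and
\eqref{rho} imply
\begin{equation}\label{norm}
\|\lambda\|^2/d\to(K-1)/2 .
\end{equation}
If $A$ averages over at most $k$ blocks $B_i$, then by \eqref{hidden}
\[
\|A\lambda-\one\|^2=\sum_i\frac1{|B_i|}\Bigl(\sum_{j\in B_i}(\lambda_j-1)\Bigr)^2
\le k\varepsilon_p^2d .
\]
By convexity this bound holds on all of $\mathcal A_k$, so $\|A\lambda\|^2/d\to1$
uniformly in $A$. Averaging preserves the sum of the weights and does not increase
their maximum. Thus \eqref{BE} yields
$c^\pm=\sum_j\lambda_j+\{z_\alpha+o(1)\}\sqrt{2d}$. A second use of \eqref{BE},
together with \eqref{norm}, gives $P\{Q(\lambda)>c^\pm\}\to\alpha_K$.
\end{proof}

The distributions $P_p$ depend neither on $k$ nor on the procedure. The conclusion
therefore applies even to a selector that is told the true distribution.

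\section{Procedures that attain the bound}\label{sec:upper}

Inequality \eqref{rho} controls the variance of $Q(\lambda)$. It does not make
$Q(\lambda)$ approximately normal, since a few eigenvalues may still be of order
$\sqrt d$. The following lemma shows that, up to one standard deviation above the
mean, the normal tail is nevertheless the largest possible.

\begin{lemma}\label{lem:tail}
For all non-negative $\lambda\ne0$ and all $0\le t\le1$,
\[
P\Bigl(Q(\lambda)>\sum_j\lambda_j+t\sqrt2\,\|\lambda\|\Bigr)\le\Phib(t).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:tail}.
\end{proof}

For small $K$ the critical value lies beyond the range of the lemma, and we instead
isolate the large eigenvalues. Let $\varphi_k$ be the $k$-block procedure that keeps
the $k-1$ largest estimated eigenvalues and averages the rest.

\begin{theorem}\label{thm:upper}
Suppose {\rm(M)} holds, $K>3$ and $0<\alpha<1/2$.
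\begin{itemize}
\item[(a)] If $K\ge1+2z_\alpha^2$, then
$\lim_{p\to\infty}\sup_{P\in\mathcal P_p(K)}R(\mathrm{SB},P)=\alpha_K$.
\item[(b)] If $K<1+2z_\alpha^2$, then for every fixed $k$,
\[
\limsup_{p\to\infty}\sup_{P\in\mathcal P_p(K)}R(\varphi_k,P)
\le\alpha_K+C_0\sqrt{\frac{K-1}{2k}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Let $R^*_{p,k}=\inf_\varphi\sup_{P\in\mathcal P_p(K)}R(\varphi,P)$ be the smallest
worst-case Type I error among $k$-block procedures.

\begin{corollary}\label{cor:minimax}
Suppose {\rm(M)} holds, $K>3$ and $0<\alpha<1/2$. Then
\[
\inf_{k\ge1}\liminf_{p\to\infty}R^*_{p,k}
=\inf_{k\ge1}\limsup_{p\to\infty}R^*_{p,k}=\alpha_K .
\]
If $K\ge1+2z_\alpha^2$, then $R^*_{p,k}\to\alpha_K$ for every fixed $k$, and SB is
asymptotically minimax among $k$-block procedures.
\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} gives the lower bounds. Theorem \ref{thm:upper} gives the
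upper bounds, since SB and $\varphi_k$ are both $k$-block procedures.
\end{proof}

Table \ref{tab} lists some values of $\alpha_K$. The threshold $1+2z_\alpha^2$ is
about $6.41$ at the $5\%$ level and $11.82$ at the $1\%$ level.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
$K$ & 3 & 4 & 5 & 7 & 10 & 24\\ \hline
$\alpha=0.05$ & 0.050 & 0.090 & 0.122 & 0.171 & 0.219 & 0.314\\
$\alpha=0.01$ & 0.010 & 0.029 & 0.050 & 0.090 & 0.136 & 0.246\\ \hline
\end{tabular}
\caption{The bound $\alpha_K$ of eq.~\eqref{alphaK}. The excess kurtosis is $K-3$.}
\label{tab}
\end{table}

\section{Discussion}

The results have a reassuring side and a cautionary side. In large models the error
of SB is controlled by the maximal kurtosis alone, and it vanishes when that
kurtosis is at most three. On the other hand, when $K\ge1+2z_\alpha^2$, this
guarantee cannot be improved by any fixed number of blocks, by better cut-offs, by
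shrinking the block means, or by a better selector. A better guarantee within the
framework of \citet{GF16} requires a number of blocks that grows with the model.
Their full approximation is of this kind, and its asymptotic Type I error is
$\alpha$ for every $p$. Theorem \ref{thm:lower} does not apply to a selector that
may choose the full approximation, and so it gives a reason to keep that candidate.

Two limitations should be kept in mind. First, the sample size tends to infinity
before $p$ does, so we describe the bias of averaging and not its stabilizing effect
in small samples. Second, the lower bound is a worst-case statement, and our
construction approaches it only for very large $p$. It shows that no better
guarantee holds over all model sizes, and it is compatible with the good performance
of block averaging in simulations. We also note that $K(P)$ refers to all linear
combinations and may exceed every marginal kurtosis.

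We have not determined the limit of $R^*_{p,k}$ for a given $k$ when
$3<K<1+2z_\alpha^2$. It would also be of interest to know whether a bound on eighth
moments, in addition to kurtosis, lets a few blocks improve on the worst case of SB.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

It suffices to construct the standardized vector $Y$. It also suffices to show that,
for each $\varepsilon>0$, \eqref{large} and \eqref{hidden} can be met with
$\varepsilon$ in place of $\varepsilon_p$ for all large $p$.

Fix an integer $N\ge2$ with $3^N>K-3$, and put
\[
w=\frac{K-3}{3^N},\qquad J=\lceil1/w\rceil-1,\qquad
b_N=\max_{0\le s\le N}\binom Ns\frac{2^s}{3^N}.
\]
Then $1-w\le Jw<1$. As $b_N$ is the largest probability of a binomial$(N,2/3)$
distribution, $b_N\to0$ as $N\to\infty$. Until the end of Step 5, $N$ is fixed,
limits refer to $p\to\infty$, and constants $C$ may depend on $N$ and $K$.

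Let $r=\lfloor p^{1/N}\rfloor$, so that $r^N\sim p$. Identify $\R^p$ with
$(\R^r)^{\otimes N}\oplus\R^{p-r^N}$, and set
\[
Y^0=(G_1\otimes\dots\otimes G_N,\ G_0),
\]
where the $G_i$ are independent standard normal vectors. Given orthogonal matrices
$O_1,\dots,O_J$, let the law of $Y$ be the mixture that gives weight $w$ to each
$O_jY^0$ and weight $1-Jw$ to $N(0,I)$. All components have mean zero and covariance
matrix $I$. We draw the $O_j$ independently from the Haar distribution and show that
a suitable choice has positive probability.

\subsection*{Step 1: Kurtosis of one component}
For a non-empty proper subset $S$ of $\{1,\dots,N\}$, a tensor in
$(\R^r)^{\otimes N}$ can be flattened to a matrix whose rows are indexed by the modes
in $S$ and whose columns are indexed by the other modes. Let $\mathcal V\subset\R^p$
be the set of unit tensors having rank one in at least one such flattening. This set
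is compact and symmetric. Put $|v|_*=\max_{x\in\mathcal V}x'v$. This is the largest
operator norm of a flattening of the tensor part of $v$, and $|v|_*\le\|v\|$.

Write $\E(u'Y^0)^4=3\|u\|^4+\kappa(u)$. The cumulant $\kappa(u)$ depends only on the
tensor part of $u$. Wick's formula, applied to each $G_i$, gives
\[
\kappa(u)=\sum_\pi T_\pi(u,u,u,u).
\]
Here $\pi=(\pi_1,\dots,\pi_N)$ runs over the $3^N-3$ non-constant sequences of
pairings of $\{1,2,3,4\}$, and $T_\pi(v_1,v_2,v_3,v_4)$ contracts the $i$th modes of
four tensors according to $\pi_i$. The three constant sequences produce the normal
fourth moment. We claim that
\begin{equation}\label{contract}
|T_\pi(v_1,v_2,v_3,v_4)|\le|v_1|_*\|v_2\|\|v_3\|\|v_4\| .
\end{equation}
As $\pi$ is non-constant, we may relabel $2,3,4$ so that the set $S$ of modes with
pairing $\{1,2\},\{3,4\}$ is non-empty and proper. Let $M_l$ be the corresponding
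flattening of $v_l$. On every other mode, $\pi_i$ matches $\{1,2\}$ with $\{3,4\}$.
So $T_\pi$ is the inner product of $M_1'M_2$ with a rearrangement of the entries of
$M_3'M_4$. Its absolute value is at most
$\|M_1\|_{\rm op}\|M_2\|\|M_3\|\|M_4\|$, which proves \eqref{contract}. The same
argument allows the star on any of the four arguments. By multilinearity,
\begin{equation}\label{kappa}
\kappa(v)\le(3^N-3)\|v\|^4,\qquad
|\kappa(u)-\kappa(v)|\le C|u-v|_*\quad\text{if }\|u\|,\|v\|\le2 .
\end{equation}

\subsection*{Step 2: Kurtosis of the mixture}
Fix $0<\eta<1$ and let $\mathcal V_j=O_j\mathcal V$. Each element of $\mathcal V$ is
a product of two unit vectors of dimension at most $r^{N-1}$. For fixed
$0<\delta<1$, the set $\mathcal V$ thus has a $\delta$-net with at most
$2^N(6/\delta)^{2r^{N-1}}=e^{o(p)}$ points. For fixed unit vectors $x,y$ and a Haar
matrix $O$, we have $P(|x'Oy|>\delta)\le2e^{-p\delta^2/2}$. A union bound with
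$\delta=\eta^3/3$ shows that, with probability tending to one,
\begin{equation}\label{incoh}
|x'y|\le\eta^3\qquad\text{for all }x\in\mathcal V_j,\ y\in\mathcal V_l,\ j\ne l .
\end{equation}

Assume \eqref{incoh}, and let $u$ be any unit vector. We split $u$ into a structured
part and a remainder by a standard convexity device, of the kind surveyed by
\citet{Go10}. Let $\mathcal C$ be the convex hull of $\bigcup_j\mathcal V_j$, and let
$v$ be the point of $\eta^{-1}\mathcal C$ nearest to $u$. Since $0\in\mathcal C$, we
have $\|v\|\le1$ and $\|u-v\|\le1$. For $x\in\mathcal C$, the projection inequality
$(u-v)'(x/\eta-v)\le0$ gives $(u-v)'x\le\eta$.

Write $v=\sum_jv_j$, where $v_j$ is $a_j$ times a point of the convex hull of
$\mathcal V_j$, with $a_j\ge0$ and $\sum_ja_j=1/\eta$. Then \eqref{incoh} implies
\[
\sum_j\|v_j\|^2\le\|v\|^2+\eta\le1+\eta,\qquad |O_j'(u-v_j)|_*\le\eta+\eta^2 .
\]
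By \eqref{kappa},
\[
\E(u'Y)^4=3+w\sum_j\kappa(O_j'u)\le3+w\{(3^N-3)(1+\eta)^2+C\eta\}.
\]
For small enough $\eta$ this is at most $3+w3^N=K$. Hence $K(P)\le K$ with
probability tending to one.

\subsection*{Step 3: Eigenvalues of one component}
For a standard normal $G$ in $\R^r$, the operator $M\mapsto\E[(G'MG)GG']$ equals
$M\mapsto2M+(\tr M)I$. It has eigenvalue $r+2$ on the span of $I$ and eigenvalue $2$
on the matrices of trace zero. The corresponding operator for
$G_1\otimes\dots\otimes G_N$ is its $N$th tensor power on $\Sym_r^{\otimes N}$, and
is zero on the orthogonal complement of that space in $\Sym_{r^N}$.

Let $F_s$ project onto the span of the Kronecker products that have exactly $s$
factors of trace zero and $N-s$ identity factors. Let $F_*$ project onto the matrices
in $\Sym_p$ whose leading $r^N\times r^N$ block vanishes. It has rank $o(p^2)$.
Subtracting the squared mean and halving, we find that the operator \eqref{Lambda}
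for $Y^0$ is
\[
\Lambda^0=\sum_{s=0}^N\mu_sF_s+F_*,
\]
where $\mu_0=\{(r+2)^N-r^N\}/2=o(p)$ and $\mu_s=2^{s-1}(r+2)^{N-s}$ for $s\ge1$. The
rank of $F_s$ is $m_s=\binom Ns\{r(r+1)/2-1\}^s$. For $1\le s\le N$ it follows that
\begin{equation}\label{orders}
\mu_s\le Cr^{N-s},\qquad \mu_sm_s\le Cr^{N+s},\qquad
\mu_s^2m_s\sim\binom Ns2^{s-1}d,
\end{equation}
and also $\mu_Nm_N\sim d$. Thus $L=\mu_0F_0+\mu_NF_N+F_*-\mathrm{Id}$ satisfies
\begin{equation}\label{L}
\tr L=o(d),\qquad\|L\|_{\rm op}=o(p),\qquad\|L\|^2=\{2^{N-1}-1+o(1)\}d .
\end{equation}

\subsection*{Step 4: Eigenvalues of the mixture}
For a symmetric operator $F$ on $\Sym_p$, let $F^{(j)}$ be its conjugate under the
isometry $M\mapsto O_jMO_j'$. The mean of $Y'MY$ is the same in all components of the
mixture, so $\Lambda=(1-Jw)\mathrm{Id}+w\sum_j(\Lambda^0)^{(j)}$. In particular
$\lambda_d\ge1-Jw>0$. Moreover,
\[
\Pi\Lambda\Pi-\Pi=\sum_{s=1}^NH_s,
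\]
where
\[
H_s=w\mu_s\sum_j\Pi F_s^{(j)}\Pi\quad(1\le s<N),\qquad H_N=w\sum_j\Pi L^{(j)}\Pi .
\]
Let $\Pi_0$ project onto the matrices of trace zero. They form a space of dimension
$D\sim d$ that contains $\mathcal R$. The orthogonal group acts irreducibly on this
space, so Schur's lemma gives
\begin{equation}\label{schur}
\E\,\Pi F^{(j)}\Pi=\frac{\tr(\Pi_0F)}D\,\Pi .
\end{equation}

Let $1\le s<N$, so that $\tr(\Pi_0F_s)=m_s$. In the expansion of $\|H_s\|^2$, the
terms with two different indices $j$ are non-negative. By \eqref{orders} and
\eqref{schur} their mean is $O(r^{2(s-N)}d)=o(d)$. The other terms sum to at most
$Jw^2\mu_s^2m_s\le\{(K-3)b_N/2+o(1)\}d$. Likewise, \eqref{L} and \eqref{schur} give
\[
\E\|H_N\|^2\le Jw^2\|L\|^2+o(d)\le\{(K-3)b_N/2+o(1)\}d .
\]
By Markov's inequality, with probability at least $1/2-o(1)$,
\begin{equation}\label{Hs}
\|H_s\|^2\le(K-3)b_Nd\qquad\text{for all }1\le s\le N .
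\end{equation}

For $1\le s<N$, the ratio $\tr(\Pi F_s^{(j)})/m_s$ is at most one and has mean
$d/D\to1$. It therefore tends to one in probability. Since $\Pi F_s^{(j)}\Pi$ has
rank at most $m_s$, its squared norm is at least
$\{\tr(\Pi F_s^{(j)})\}^2/m_s=m_s\{1-o_P(1)\}$. Inner products of positive
semi-definite operators are non-negative, so
\begin{equation}\label{Hsum}
\Bigl\|\sum_{s=1}^{N-1}H_s\Bigr\|^2
\ge Jw^2\sum_{s=1}^{N-1}\mu_s^2m_s\{1-o_P(1)\}
\ge\Bigl\{\frac{K-3}2\,g_N-o_P(1)\Bigr\}d,
\end{equation}
where $g_N=(1-w)\{1-(2/3)^N-3^{-N}\}$.

For all large $p$ we may thus fix $O_1,\dots,O_J$ so that $K(P)\le K$, so that
\eqref{Hs} holds, and so that \eqref{Hsum} holds with a deterministic $o(1)$. By the
triangle inequality,
\begin{equation}\label{final1}
\frac{\|\lambda-\one\|}{\sqrt d}\ge\sqrt{(K-3)g_N/2}-\sqrt{(K-3)b_N}-o(1).
\end{equation}

\subsection*{Step 5: Block sums}
Let $B$ have $b\ge1$ elements, and let $\Pi_B$ project onto the span of the
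corresponding orthonormal eigenvectors in $\mathcal R$. Then
$\sum_{j\in B}(\lambda_j-1)=\sum_{s=1}^N\tr(\Pi_BH_s)$. For $s<N$ we have
$\|H_s\|_{\rm op}\le\mu_s$ and $\tr H_s\le\mu_sm_s$. Hence, by \eqref{orders},
\[
0\le\tr(\Pi_BH_s)\le C\sqrt{bd}\,\min\Bigl\{\frac{\sqrt b}{r^s},\frac{r^s}{\sqrt b}\Bigr\}.
\]
The minimum exceeds $r^{-1/2}$ for at most one $s$. For that $s$, and for $s=N$, we
use $|\tr(\Pi_BH_s)|\le\sqrt b\,\|H_s\|$ and \eqref{Hs}. Uniformly in $B$, this gives
\begin{equation}\label{final2}
\Bigl|\sum_{j\in B}(\lambda_j-1)\Bigr|\le\bigl\{2\sqrt{(K-3)b_N}+o(1)\bigr\}\sqrt{bd}.
\end{equation}

As $N\to\infty$ we have $g_N\to1$ and $b_N\to0$. Given $\varepsilon$, choose $N$ large
and then $p$ large in \eqref{final1} and \eqref{final2}. \qed

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

We use three published facts.
\begin{itemize}
\item[(F1)] The function $x\mapsto\Phi^{-1}(P\{Q(\lambda)\le x\})$ is concave on
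$(0,\infty)$. This is the inequality of \citet{Eh83}, applied to the sublevel sets of
a convex function of a normal vector.
\item[(F2)] A sum of finitely many independent gamma variables and an independent
non-degenerate normal variable has a density whose second derivative changes sign
exactly twice. This is a special case of the theorem of \citet{Kw20} that generalized
gamma convolutions are weakly bell-shaped.
\item[(F3)] For bounded continuous $g$, the function
$b\mapsto\int_0^\infty g(y)e^{-y/b}\,dy$ has no more sign changes on $(0,\infty)$ than
$g$ has. This is the variation diminishing property of the exponential kernel
\citep{Ka68}.
\end{itemize}

Let $V$ be $Q(\lambda)$ standardized to mean zero and variance one. By (F1), $V$ is
distributed as $h(Z)$ with $h$ increasing and convex and $Z$ standard normal.
Jensen's inequality gives $h(0)\le0$. If also $h(1)\le1$, then $h(t)\le t$ on $[0,1]$,
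which is the lemma. It therefore suffices to prove $P(V>1)\le\Phib(1)$.

\subsection*{Step 1: Reduction to gamma distributions}
We use a variational argument in the spirit of \citet{SzB03} and \citet{Ha24}. For a
probability measure $\omega$ on $[0,\sqrt2]$, define $V_\omega$ by
\[
\log\E e^{\zeta V_\omega}=\int c(a,\zeta)\,\omega(da),\qquad
c(a,\zeta)=\zeta^2\int_0^1\frac{u\,du}{1-au\zeta},\qquad\zeta\in i\R .
\]
For $a>0$ we have $c(a,\zeta)=-\{\log(1-a\zeta)+a\zeta\}/a^2$. So a finitely supported
$\omega$ on $(0,\sqrt2]$ gives a centered sum of independent gamma variables, and a
general $\omega$ gives a weak limit of such sums. A point mass at $a>0$ gives the
standardized gamma law of shape $a^{-2}$, and a point mass at $0$ gives $N(0,1)$.
Scaling $\lambda$ so that $2\|\lambda\|^2=1$, we obtain $V$ by placing mass
$2\lambda_j^2$ at $2\lambda_j$ for each $j$.

Fix $\eta>0$, and take $Z$ independent of $V_\omega$. The probability
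$P(V_\omega+\eta Z>1)$ is weakly continuous in $\omega$, so it has a maximizer
$\omega^*$. Let $f$ be the density of $V_{\omega^*}+\eta Z$. With $\xi$ a standard
exponential variable, put
\[
\psi(b)=-\E f'(1-b\xi),\qquad\Psi(a)=\int_0^1u\,\psi(au)\,du\qquad(a,b\ge0).
\]
Multiplying the transform of $f$ by $\zeta^2/(1-b\zeta)$ gives the transform of
$x\mapsto\E f''(x-b\xi)$, whose integral over $(1,\infty)$ is $\psi(b)$. Hence the
derivative of the probability, as $\omega$ moves linearly from $\omega^*$ towards the
point mass at $a$, is $\Psi(a)-\int\Psi\,d\omega^*$. The normal factor justifies
differentiating the Fourier inversion integral. These derivatives are non-positive,
so $\omega^*$ is concentrated on the maximizers of $\Psi$ in $[0,\sqrt2]$. We show
that there is only one maximizer.

The density $f$ is positive and analytic, and $f$ and $f'$ vanish at $\pm\infty$. By
(F2) and passage to a pointwise limit, $f''$ has at most two sign changes. Therefore
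$f'$ first increases from zero, then decreases to a negative minimum, and then
increases to zero. In particular $\{-f'>c\}$ is an interval for every $c>0$.
Differentiating the transform of $f$ in $\zeta$ and inverting gives
\[
xf(x)=-\eta^2f'(x)-\int\E f'(x-a\xi)\,\omega^*(da).
\]
At $x=1$ this shows that $f'$ is negative somewhere in $(-\infty,1]$. Thus $f'(1)<0$,
and $\Psi(0)>0$.

The function $\Psi$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, and tends
to zero at infinity. So it is not constant on any interval. Suppose it had two
maximizers in $[0,\sqrt2]$. For $c/2>0$ slightly below the maximum, $\Psi-c/2$ would
take the signs $+,-,+,-$ in this order on $(0,\infty)$. However, $\psi-c$ has at most
two sign changes by (F3). The same is then true of
\[
a^2\{\Psi(a)-c/2\}=\int_0^ab\,\{\psi(b)-c\}\,db,
\]
a contradiction. So $\omega^*$ is a point mass. Let $\eta\to0$ along a sequence on
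which its location converges. As the limit laws are continuous, $P(V>1)$ is at most
the corresponding probability for $N(0,1)$ or for some standardized gamma law.

\subsection*{Step 2: Gamma distributions}
Let $\Gamma_\gamma$ have the gamma distribution with shape $\gamma$ and unit scale,
and put $S(\gamma)=P(\Gamma_\gamma>\gamma+\sqrt\gamma)$. Since $S(\gamma)\to\Phib(1)$
as $\gamma\to\infty$, it suffices to show that $S(\gamma+1)\ge S(\gamma)$ for all
$\gamma>0$. Put
\[
m=\sqrt\gamma,\qquad x=m^2+m,\qquad\delta=\sqrt{\gamma+1}-\sqrt\gamma\in(0,1),
\]
so that $m=(1-\delta^2)/(2\delta)$. If $g$ is the density of $\Gamma_{\gamma+1}$, then
$P(\Gamma_{\gamma+1}>x)=P(\Gamma_\gamma>x)+g(x)$. Hence
$S(\gamma+1)-S(\gamma)=g(x)(1-I)$, where
\[
I=\int_0^{1+\delta}v(y)\,dy,\qquad v(y)=(1+y/x)^\gamma e^{-y}.
\]
We must show that $I\le1$.

Suppose first that $\gamma\ge1$, so that $\delta\le\sqrt2-1$. We have
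$v'(0)=-1/(m+1)$ and $v''(y)/y=v(y)(2m+y)/(x+y)^2$. The logarithmic derivative of the
last expression is $1/(2m+y)-(m+y+2)/(x+y)<0$. Therefore $v''(y)\le2my/x^2$, and
\[
v(y)\le1-\frac y{m+1}+\frac{y^3}{3m(m+1)^2}.
\]
Integrating and substituting for $m$, we obtain
\[
I-1\le\delta-\frac{(1+\delta)^2}{2(m+1)}+\frac{(1+\delta)^4}{12m(m+1)^2}
=-\frac{4\delta^3(1-6\delta^2+\delta^3)}{3(1-\delta)(1+2\delta-\delta^2)^2}.
\]
This is negative, because $1-6\delta^2+\delta^3$ decreases on $(0,1)$ and exceeds
$0.04$ at $\sqrt2-1$.

Suppose next that $\gamma<1$. Then $v(y)\le(1+by)e^{-y}$ with $b=m/(m+1)$, and so
$I\le1+b-(1+2b+b\delta)e^{-1-\delta}$. This is at most one if
\[
e^{1+\delta}\le3+\delta+\frac{2\delta}{1-\delta^2}.
\]
The right side is at least $3+3\delta+2\delta^3$. By the exponential series, the left
side is at most $2.72(1+\delta)+1.36\delta^2+0.6\delta^3$. The difference between
these two bounds is at least $\delta(0.56-1.36\delta+1.4\delta^2)$, which is positive
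since the quadratic has no real root. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $z=z_\alpha$ and $\rho=(K-1)/2$. All $o(1)$ terms are uniform over
$\mathcal P_p(K)$. For a procedure with a fixed averaging matrix $A$, the asymptotic
Type I error is $P\{Q(\lambda)>c_\alpha(A\lambda)\}$. This is unchanged when $\lambda$
is rescaled, so we take $\sum_j\lambda_j=d$. By \eqref{rho},
$\|\lambda\|^2\le\{\rho+o(1)\}d$.

(a) The SB critical value is $c_\alpha(\one)=d+\{z+o(1)\}\sqrt{2d}$. It lies at least
$z/\sqrt\rho-o(1)$ standard deviations above the mean of $Q(\lambda)$. By assumption
$0<z/\sqrt\rho\le1$, so Lemma \ref{lem:tail} gives
$R(\mathrm{SB},P)\le\Phib(z/\sqrt\rho)+o(1)=\alpha_K+o(1)$. Theorem \ref{thm:lower}
gives the reverse inequality for the supremum.

(b) Let $d_k=d-k+1$, and define $\ell>0$ and $\sigma>0$ by
\[
\ell=\frac1{d_k}\sum_{j\ge k}\lambda_j,\qquad
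\sigma^2=\frac1{d_k\ell^2}\sum_{j\ge k}\lambda_j^2 .
\]
Since $\sum_{j<k}\lambda_j\le\sqrt k\,\|\lambda\|=o(d)$, we have $\ell\to1$. It follows
that $1\le\sigma^2\le\rho+o(1)$, and so $\sigma\le z$ for large $p$. Also
$\lambda_k^2\le\{\rho+o(1)\}d/k$. Let $c$ be the limiting critical value of
$\varphi_k$, and put
\[
W=\frac{c-d_k\ell-\sum_{j<k}\lambda_jZ_j^2}{\ell\sqrt{2d_k}} .
\]
Condition on $W$, and apply \eqref{BE} to the last $d_k$ weights, first after
averaging and then before averaging. This gives
\begin{equation}\label{twoBE}
\E\Phib(W)=\alpha+o(1),\qquad
R(\varphi_k,P)\le\E\Phib(W/\sigma)+C_0\sqrt{\rho/k}+o(1).
\end{equation}

Let $\tau=\sigma^{-1}\exp\{z^2(1-\sigma^{-2})/2\}$. We have $\tau\le e^{z^2/2}$. Since
$z\ge\sigma\ge1$, we also have $2\log\tau\ge\sigma^2-1-\log\sigma^2\ge0$. We claim that
\begin{equation}\label{tangent}
\Phib(y/\sigma)\le\Phib(z/\sigma)+\tau\{\Phib(y)-\alpha\}\qquad\text{for all }y\in\R .
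\end{equation}
This is trivial if $\sigma=1$. Otherwise, the derivative of
$h(y)=\tau\Phib(y)-\Phib(y/\sigma)$ has the sign of $|y|-z$. The infimum of $h$ is thus
the smaller of $h(z)$ and $h(-\infty)=\tau-1$. As
$h(z)\le(\tau-1)\alpha\le\tau-1$, it is $h(z)$, which proves \eqref{tangent}.

Take $y=W$ in \eqref{tangent}, take expectations, and use \eqref{twoBE}. Since
$\Phib(z/\sigma)\le\alpha_K+o(1)$, the result follows. \qed

\end{document}
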